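\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of analytic function approximation\\
by deep networks of bounded path norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beknazaryan's theorem states that a function analytic on a suitable region of
$\mathbb{C}^d$ can be $\varepsilon$-approximated on $[0,1]^d$ by an absolute
value network whose depth, width, weights and path norm are polylogarithmic in
$1/\varepsilon$. We give a short proof whose only outside ingredient is Cauchy's
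estimate for Taylor coefficients. It improves each of the four bounds. In
particular, the path norm and the weights are bounded independently of
$\varepsilon$.

\vskip.2cm
\noindent{\bf Keywords}: deep neural networks, absolute value activation, path
norm, analytic functions, Taylor series
\end{abstract}

\section{Introduction}

A class of neural networks is useful for estimation if it approximates well
while its complexity stays small. Complexity may be measured by the depth and the
width, or by a norm of the weights. Among such norms the \textit{path norm} has
received particular attention, because it gives bounds on statistical complexity
that do not involve the width (\cite{NTS}; see also \cite{BK}).

For analytic functions, approximation under constraints on the architecture has
been studied extensively. The multiplication network of \cite{Y} is combined with
truncated power series in \cite{EW} to obtain exponential convergence. Sharper
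rates in terms of size, depth and width are given in \cite{OSZ}, \cite{LSY} and,
for a differentiable activation, in \cite{HZ}.

Approximation under a path norm constraint is the subject of Beknazaryan's paper
\cite{B}. Its main theorem gives an absolute value network of polylogarithmic
depth, width and path norm that approximates an analytically continuable function
on the whole cube $[0,1]^d$. The argument there, which is the only one we know
of, has two parts. The analytic part expands the function in a multivariate
Chebyshev series, applies Trefethen's extension \cite{T} of Bernstein's theorem,
and converts the truncated series to monomials. The constructive part builds
networks for squares, for products of two numbers, for products of many numbers
and for all monomials, and follows the product of the weight matrices through
each stage.

The purpose of this note is to give a simpler proof. We replace the analytic part
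by the inequality
\[
|z^2|+|1-z^2|\leq 1+|2z-1|^2,\qquad z\in\mathbb{C},
\]
which shows that, under the hypothesis of the theorem, the Taylor series at the
\textit{centre} of the cube already converges geometrically on the whole cube. We
replace the constructive part by one telescoping sum and one induction. These
show that a monomial of degree $n\geq1$ needs path norm at most $20n^2$, whatever
the accuracy. Geometrically decaying coefficients absorb this factor, so the path
norm of the approximant stays bounded as $\varepsilon\to0$. The same construction
gives the other theorem of \cite{B}, on absolutely convergent power series. The
general route from squares to products to polynomials is that of \cite{Y} and
\cite{EW}, and the other borrowed devices are credited in Section~\ref{class}.

\textit{Notation:} We write $\one=(1,\dots,1)$. For $\bk\in\mathbb{N}_0^d$ we put
$|\bk|=k_1+\dots+k_d$ and $\by^\bk=y_1^{k_1}\cdots y_d^{k_d}$. For a matrix $W$,
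the matrix $|W|$ has entries $|W_{ij}|$. Given $\varepsilon\in(0,1)$, we put
$\lambda=\log_2(2/\varepsilon)$.

\section{The class of networks}\label{class}

We use the networks of \cite{B}. Let $a(t)=|t|$ act on vectors coordinatewise. A
network of depth $L$ with width vector $\bp=(p_0,\dots,p_{L+1})$, where $p_0=d+1$
and $p_{L+1}=1$, is given by matrices $W_i\in\mathbb{R}^{p_{i+1}\times p_i}$ and
computes
\[
G(\bx)=W_L\circ a\circ W_{L-1}\circ\dots\circ a\circ W_0(1,\bx),
\qquad \bx\in[0,1]^d.
\]
Its path norm is the sum of the entries of the row $|W_L|\cdots|W_0|$, that is,
\[
\|G\|_\times=|W_L|\cdots|W_0|\,\one .
\]
The networks with $\|G\|_\times\leq B$ make up the class $\mathcal{F}(L,\bp,B)$.

We will specify a network by a list of \textit{units}. The list begins with
$1,x_1,\dots,x_d$, which have \textit{level} $0$. A \textit{form} is a formal
linear combination $u=\sum_i w_i\phi_i$ of units on the list, and its level is
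the largest level of these units. Given a form $u$, we may append the new unit
$|u|$, whose level is one more than that of $u$. Units and forms are evaluated as
functions on $[0,1]^d$, and their \textit{cost} is defined by
\[
c(1)=c(x_i)=1,\qquad
c\Big(\sum_i w_i\phi_i\Big)=\sum_i|w_i|\,c(\phi_i),\qquad c(|u|)=c(u).
\]
Clearly $c(\alpha u+\beta v)\leq|\alpha|c(u)+|\beta|c(v)$ for any forms $u,v$.
The cost is the familiar evaluation of the path norm by a forward pass
\cite{NSS}:
\begin{equation}\label{net}
\parbox{0.85\textwidth}{\itshape On a list of $N$ units, a form $u$ of level at
most $L$ is computed by a network of depth $L$, width at most $N$ and path norm
$c(u)$.}
\end{equation}
Indeed, let layer $\ell$ consist of all units of level at most $\ell$. A unit of
level $\ell$ is obtained from layer $\ell-1$ by using the coefficients of its
defining form as weights. A unit of lower level is copied with weight $1$. It is
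non-negative, so the activation leaves it unchanged. By induction, the vector
$|W_{\ell-1}|\cdots|W_0|\,\one$ lists the costs of the units in layer $\ell$.
Taking the coefficients of $u$ as the row $W_L$ gives \eqref{net}.

To multiply, we will use the identity
$uv=|\frac{u+v}{2}|^2-|\frac{u-v}{2}|^2$ and the folds $t\mapsto|t-2^{-j}|$. This
is a rescaled form of the sawtooth construction of \cite{Y}, and the observation
that the absolute value activation keeps its path norm bounded is due to
\cite{B}. Squaring by folding, with an exact remainder, is presented in
\cite[Section~3]{H}, where these particular folds are mentioned as a variant.
Folds of slope $\pm1$ and the same identity for $uv$ are used in \cite{GKL} to
approximate H\"older functions by GroupSort networks with bounded layer norms.
Building each monomial from two monomials of half the degree is also standard
(see \cite{OPS} and \cite{HZ}).

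\section{Main results}

All our networks come from the following lemma. Note that its bound on the path
norm charges each coefficient according to the degree of its own monomial, and
does not involve the accuracy parameter $m$.

\begin{lemma}\label{poly}
Let $\by=\bx$ or $\by=2\bx-\one$, and let $m\geq1$ and $\gamma\geq2$ be integers.
Given real numbers $a_\bk$, $|\bk|<\gamma$, put
$A=\sum_{|\bk|<\gamma}(1+|\bk|^2)|a_\bk|$. There is a network
$G\in\mathcal{F}(L,\bp,20A)$ with $L=m\lceil\log_2\gamma\rceil$ and
$\|\bp\|_\infty\leq d+1+2m\gamma^d$ such that
\[
\Big|G(\bx)-\sum_{|\bk|<\gamma}a_\bk\by^\bk\Big|\leq4^{-m}A,
\qquad \bx\in[0,1]^d.
\]
Its weights are at most $2\max\{1,\sum_{|\bk|<\gamma}|a_\bk|\}$ in absolute
value.
\end{lemma}

The choice $\by=\bx$ handles power series with summable coefficients.

\begin{theorem}\label{series}
Let $f(\bx)=\sum_{\bk\in\mathbb{N}_0^d}a_\bk\bx^\bk$ on $(0,1)^d$, where
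$\sum_\bk|a_\bk|\leq F$. There is a constant $C=C(d,F)$ such that for all
$\varepsilon,\delta\in(0,1)$ some network $F_\varepsilon\in\mathcal{F}(L,\bp,B)$
with weights in $[-C,C]$ and
\[
L\leq C\lambda\log_2\frac{2\lambda}{\delta},\qquad
\|\bp\|_\infty\leq\frac{C\lambda^{d+1}}{\delta^d},\qquad
B\leq\frac{C\lambda^2}{\delta^2}
\]
satisfies $|F_\varepsilon(\bx)-f(\bx)|\leq\varepsilon/\delta^2$ for all
$\bx\in(0,1-\delta]^d$.
\end{theorem}

We turn to approximation on the whole cube. For $\rho>1$ let
$h=(\rho-\rho^{-1})/2$. The open ellipse with foci $0$ and $d$ and leftmost point
$-h^2$ is
\[
N_{d,h^2}=\{w\in\mathbb{C}:\ |w|+|d-w|<d+2h^2\}.
\]
As in \cite{B}, the class $\mathcal{A}^d(\rho,F)$ consists of the functions
$f:[0,1]^d\to\mathbb{R}$ that have an analytic continuation, bounded by $F$, to
Trefethen's region
\[
\Omega=\{\bz\in\mathbb{C}^d:\ z_1^2+\dots+z_d^2\in N_{d,h^2}\}.
\]

\begin{lemma}\label{taylor}
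Let $\rho\geq2^{\sqrt d}$, $f\in\mathcal{A}^d(\rho,F)$ and $R=\sqrt{9/8}$. There
are real numbers $a_\bk$ with $|a_\bk|\leq FR^{-|\bk|}$ such that
\[
f(\bx)=\sum_{\bk\in\mathbb{N}_0^d}a_\bk(2\bx-\one)^\bk,\qquad\bx\in[0,1]^d.
\]
\end{lemma}

Applying Lemma~\ref{poly} with $\by=2\bx-\one$ to this series gives the main
theorem.

\begin{theorem}\label{main}
Let $\rho\geq2^{\sqrt d}$ and $f\in\mathcal{A}^d(\rho,F)$. There is a constant
$C=C(d,F)$ such that for every $\varepsilon\in(0,1)$ some network
$F_\varepsilon\in\mathcal{F}(L,\bp,B)$ with weights in $[-C,C]$ and
\[
L\leq C\lambda\log_2(2\lambda),\qquad
\|\bp\|_\infty\leq C\lambda^{d+1},\qquad B\leq C
\]
satisfies $|F_\varepsilon(\bx)-f(\bx)|\leq\varepsilon$ for all $\bx\in[0,1]^d$.
\end{theorem}

Theorems~\ref{series} and~\ref{main} have the same hypotheses and the same errors
as Theorems~3.1 and~3.2 of \cite{B}. Up to constant factors, the bounds compare
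as follows.\footnote{The bounds in \cite{B} are written with
$\log_2(1/\varepsilon)$ and $\log_2(1/\delta)$, which must be understood as
bounded away from zero: the width, for instance, is always at least $d+1$.
Writing $\log_2(2/\varepsilon)$ and $\log_2(2/\delta)$ makes this convention
explicit.}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & depth & width & path norm\\ \hline
\cite[Theorem 3.1]{B} & $\lambda^2\log_2(2/\delta)$
 & $\delta^{-d-1}\lambda^{d+2}$ & $\delta^{-5}\lambda^5$\\
Theorem~\ref{series} & $\lambda\log_2(2\lambda/\delta)$
 & $\delta^{-d}\lambda^{d+1}$ & $\delta^{-2}\lambda^2$\\ \hline
\cite[Theorem 3.2]{B} & $\lambda^2$ & $\lambda^{d+2}$ & $\lambda^{2d+5}$\\
Theorem~\ref{main} & $\lambda\log_2(2\lambda)$ & $\lambda^{d+1}$ & $1$
\end{tabular}
\end{center}
The network in Theorem~\ref{main} has at most $(L+1)\|\bp\|_\infty^2$ weights,
all of them bounded. Its $l_1$ weight norm is therefore
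$O(\lambda^{2d+3}\log_2(2\lambda))$, which implies the estimate
$O(\lambda^{4d+6})$ of \cite{B}.

\section{Proofs}

We begin with multiplication. The integer $m\geq1$ is fixed.

\begin{lemma}\label{mult}
Let $u,v$ be forms of level at most $\ell$ with values in $[-1,1]$. By appending
$2m$ units we obtain a form $u*v$ of level at most $\ell+m$, with values in
$[-1,1]$, such that
\[
|u*v-uv|\leq4^{-m}\qquad\text{and}\qquad c(u*v)\leq2c(u)+2c(v)+4.
\]
\end{lemma}

\begin{proof}
Put
\begin{equation}\label{folds}
s_0=\Big|\frac{u+v}{2}\Big|,\quad t_0=\Big|\frac{u-v}{2}\Big|,\qquad
s_j=|s_{j-1}-2^{-j}|,\quad t_j=|t_{j-1}-2^{-j}|\quad(1\leq j\leq m).
\end{equation}
By induction $s_j,t_j\in[0,2^{-j}]$. Append the units $s_j,t_j$ with $j<m$ and
define
\[
u*v=\sum_{j=0}^{m-1}2^{-j}(s_j-t_j),
\]
a form of level at most $\ell+m$. We have
$s_j^2-s_{j+1}^2=2^{-j}s_j-4^{-j-1}$, and likewise for $t_j$, so the sum
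telescopes:
\begin{equation}\label{tele}
u*v=(s_0^2-s_m^2)-(t_0^2-t_m^2)=uv+t_m^2-s_m^2.
\end{equation}
This gives the error bound, since $s_m^2,t_m^2\in[0,4^{-m}]$.

Next, $s_0-s_m\leq\sum_{j=1}^m2^{-j}=1-2^{-m}$ and $0\leq s_0+s_m\leq1+2^{-m}$.
Hence $s_0^2-s_m^2$ lies in $[-4^{-m},1-4^{-m}]$. So does $t_0^2-t_m^2$, and
\eqref{tele} gives $|u*v|\leq1$.

Finally, the $j$-th fold adds $2^{-j}$ to the cost, so every $s_j$ and $t_j$
costs at most $\frac12(c(u)+c(v))+1$. The absolute values of the coefficients of
$u*v$ sum to less than $4$, and the cost bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{poly}]
We define forms $u_\bk$, $|\bk|<\gamma$, with values in $[-1,1]$, in order of
increasing degree. For $|\bk|\leq1$ let $u_\bk=\by^\bk$, a form of level $0$ and
cost at most $3$. For $|\bk|\geq2$ choose $\bk',\bk''\in\mathbb{N}_0^d$ with
$\bk=\bk'+\bk''$ and $|\bk'|=\lfloor|\bk|/2\rfloor$, and let
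\[
u_\bk=u_{\bk'}*u_{\bk''}.
\]
The whole list then has at most $d+1+2m\gamma^d$ units.

We claim that if $1\leq|\bk|\leq2^q$, then $u_\bk$ has level at most $qm$ and
\[
|u_\bk-\by^\bk|\leq(|\bk|-1)4^{-m},\qquad c(u_\bk)\leq5\cdot4^q-2.
\]
This is clear for $|\bk|=1$. Otherwise $1\leq|\bk'|,|\bk''|\leq2^{q-1}$, and we
use induction and Lemma~\ref{mult}. The level is at most $(q-1)m+m$, and the cost
is at most $4(5\cdot4^{q-1}-2)+4\leq5\cdot4^q-2$. As all factors lie in $[-1,1]$,
\[
|u_\bk-\by^\bk|\leq4^{-m}+|u_{\bk'}-\by^{\bk'}|+|u_{\bk''}-\by^{\bk''}|
\leq(|\bk|-1)4^{-m}.
\]
This proves the claim.

The least admissible $q$ satisfies $2^q<2|\bk|$, so $c(u_\bk)\leq20|\bk|^2$ for
$|\bk|\geq1$. Thus the form $\sum_{|\bk|<\gamma}a_\bk u_\bk$ has level at most
$m\lceil\log_2\gamma\rceil$, cost at most $20A$ and error at most $4^{-m}A$. Let
$G$ be the network that \eqref{net} provides for it. Every $u_\bk$ has
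coefficients in $[-2,2]$, hence so do the forms defining the units in
\eqref{folds}. This gives the bound on the weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{series}]
We may assume that $F\geq1$. Let $F_\varepsilon$ be the network of
Lemma~\ref{poly} with $\by=\bx$, $m=\lceil\log_2(6F/\varepsilon)\rceil$ and
$\gamma=\lceil m/\delta\rceil$. Then $m=O(\lambda)$, $\gamma\leq2m/\delta$ and
$A\leq F\gamma^2$, which gives the stated bounds on the network. On
$(0,1-\delta]^d$, using $m^2\leq\frac98\,2^m$, we get
\[
|F_\varepsilon-f|\leq F(1-\delta)^\gamma+4^{-m}F\gamma^2
\leq Fe^{-m}+\frac{4Fm^24^{-m}}{\delta^2}
\leq\frac{6F2^{-m}}{\delta^2}\leq\frac{\varepsilon}{\delta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{taylor}]
For $z\in\mathbb{C}$ we have $1-z^2=(1-z)^2+2z(1-z)$. By the triangle inequality
and the parallelogram law,
\[
|z^2|+|1-z^2|\leq(|z|+|1-z|)^2\leq2|z|^2+2|1-z|^2=1+|2z-1|^2.
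\]
Since $\sinh$ is convex on $[0,\infty)$ and vanishes at $0$, we also have
\[
h=\sinh(\ln\rho)\geq\sinh(\sqrt d\,\ln2)\geq\sqrt d\,\sinh(\ln2)
=\tfrac34\sqrt d .
\]
Suppose that $|2z_i-1|<R$ for all $i$, and put $w=z_1^2+\dots+z_d^2$. Then
\[
|w|+|d-w|\leq\sum_{i=1}^d\big(|z_i^2|+|1-z_i^2|\big)<d+dR^2\leq d+2h^2,
\]
so $\bz\in\Omega$. Hence $\by\mapsto f((\one+\by)/2)$ is analytic and bounded by
$F$ on the polydisc $\{\by\in\mathbb{C}^d:\max_i|y_i|<R\}$, which contains
$[-1,1]^d$. A function with these properties is the sum of its Taylor series
$\sum_\bk a_\bk\by^\bk$ on the polydisc, and Cauchy's estimate gives
$|a_\bk|\leq FR^{-|\bk|}$ (see \cite[Section~2.2]{Ho}). The coefficients are real
because $f$ is real on the cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $F_\varepsilon$ be the network of Lemma~\ref{poly} with $\by=2\bx-\one$,
$\gamma=m\geq2$ and the coefficients from Lemma~\ref{taylor}. The number
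\[
K=F\sum_{\bk\in\mathbb{N}_0^d}(1+|\bk|^2)R^{-|\bk|/2}
\]
is finite and depends only on $d$ and $F$. We have $A\leq K$ and
$\sum_{|\bk|\geq m}|a_\bk|\leq KR^{-m/2}$. So the path norm is at most $20K$, the
weights are at most $2\max\{1,K\}$ in absolute value, and on $[0,1]^d$
\[
|F_\varepsilon-f|\leq K(4^{-m}+R^{-m/2}).
\]
The right-hand side is at most $\varepsilon$ for some $m=O(\lambda)$. The depth
$m\lceil\log_2m\rceil$ and the width, at most $d+1+2m^{d+1}$, are then as stated.
\end{proof}

\noindent\textit{Remarks.} Neither of the following is needed above.

(i) The hypothesis on $\rho$ served only to ensure that $dR^2\leq2h^2$ for some
$R>1$. Taking $R=h\sqrt{2/d}$ proves Theorem~\ref{main}, with $C=C(d,\rho,F)$,
under the weaker condition $2h^2>d$, that is, for
$\rho>\sqrt{d/2}+\sqrt{d/2+1}$.

(ii) Moving the centre also avoids a gap in the original argument. The proof of
\cite[Lemma~3.2]{B} bounds the coefficients of the Chebyshev polynomial $T_k$ by
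$2^k$, whereas $T_9$ has the coefficient $-576$. For $d=1$ and $\rho=2$ that
lemma itself fails. Applied to $f(x)=(x^2+\frac{16}{25})^{-1}$, it would give
polynomials $p_\gamma$ of degree at most $\gamma$, with coefficients $O(\gamma)$
in powers of $x$ and error $O(2^{-\gamma})$ on $[0,1]$. Then
$q_\gamma(z)=(z^2+\frac{16}{25})p_\gamma(z)-1$ would be $O(\gamma^2)$ on the unit
disc and $O(2^{-\gamma})$ on $[0,1]$. Let $\theta>0$ be the harmonic measure of
the slit $[0,1]$ in the slit disc, seen from $4i/5$. The two-constants theorem
\cite[Section~4.3]{R} would give
$|q_\gamma(4i/5)|=O(\gamma^2\,2^{-\theta\gamma})$, although $q_\gamma(4i/5)=-1$.
Theorem~\ref{main} shows that the main theorem of \cite{B} is nevertheless true.

\end{document}
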